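# The Price of Finite-Time Convergence: Minimax Control Effort of Continuous-Time Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneous scaling brings gradient and momentum flows to a minimizer in finite time, but a larger gain makes that time arbitrarily short. We determine what the speed costs. We consider all causal optimizers that steer a chain of $r\ge2$ integrators and observe the objective only near their own trajectory. For strongly convex objectives with condition number $\kappa$ and initial radius $R$, a double integrator needs input energy $\Theta(\sqrt\kappa R^2/T^3)$ to settle by time $T$. Under a force bound $U$, its minimax settling time is $\kappa^{1/8}\sqrt{R/U}$, up to logarithmic factors. For order $r$ the exponent is $\frac12-\frac3{4r}$, and under the Polyak–Łojasiewicz inequality it is $1-\frac1r$. A scalar-gain variant of the homogeneous momentum optimizer HomM attains the optimal order of energy. No time rescaling of gradient flow, or of the standard heavy ball, does so.

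## 1 Introduction

Finite-time optimization designs flows that reach a minimizer exactly. Examples are normalized and rescaled gradient flows (Cortés, 2006; Romero & Benosman, 2020) and the homogeneous momentum optimizer (HomM, n.d.), which multiplies a mixture of gradient and momentum by a negative power of their joint norm. Zhou et al. (2026) and Shi (2026) prove further finite-time results for momentum flows. This work is motivated by the expectation that momentum improves finite-time optimization.

Settling times alone cannot test that expectation. Doubling a vector field halves its settling time, and time changes produce arbitrarily fast rates (Wibisono et al., 2016). A comparison must fix a resource, and the usual resource in control is the input. We therefore ask how much input is needed to bring a system with inertia to rest at the minimizer of an unknown function.

Existing lower bounds address other questions. Muehlebach & Jordan (2020) fix the time scale by normalizing the linearization of a smooth autonomous algorithm, which excludes finite-time flows. Abdel Aal et al. (2026) bound the gain needed to reach a known target, and leave input energy open. Mudrik et al. (2026) treat the number of gradient queries as a minimum-time cost. Query lower bounds do not apply directly, because a continuous trajectory observes infinitely many gradients in any interval. Path length (Gupta et al., 2021) is unaffected by time changes, but does not charge for turning.

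We make two contributions. **1)** *Minimax bounds:* We determine the effort needed for finite-time convergence, for every plant order and every $L^p$ norm of the input, under both sets of assumptions studied for HomM. The bounds match up to logarithms for strongly convex objectives and up to constants under the Polyak–Łojasiewicz (PL) inequality. The lower bounds allow nonsmooth and time-varying feedback, unlimited memory, randomization, and derivatives of every order. **2)** *The role of momentum:* We show that HomM's gradient–momentum mixture, with a suitable homogeneous gain, is energy-optimal up to a constant. Gradient flow and the standard heavy ball each need a factor of order $\sqrt\kappa$ more energy, whatever scalar gain they use.

Sections 2 and 3 set up the problem, and Section 4 states the minimax bounds. Section 5 describes the optimizer for bounded peak input, which is the main construction. Section 6 compares specific flows. Proofs are in the Appendix.

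## 2 Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. An objective $f$ has minimizer $\theta^*$ and minimum $f^*$. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_r,C_r$ depend only on $r$. A *smooth step* is a fixed $C^\infty$ function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

The plant is the chain of integrators

$$\theta^{(r)}=u,\qquad \theta(0)=\dot\theta(0)=\dots=\theta^{(r-1)}(0)=0.\tag{1}$$

It is *at rest* when its derivatives of orders $1,\dots,r-1$ vanish.

**Definition 1.** *An optimizer on a class of objectives assigns to each $f$ in the class an input $u_f\in L^1([0,T];\mathbb R^n)$, with trajectory $\theta_f$ given by (1). It must be causal: if $\tilde f=f$ on a neighborhood of $\theta_f([0,t])$, then $\theta_{\tilde f}=\theta_f$ on $[0,t]$. It settles if $\theta_f$ is at rest at $\theta^*$ at time $T$, for every $f$.*

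An optimizer knows $T$ and the parameters of the class. It may use a random seed, in which case it must be causal for each seed and settle almost surely. We assume joint measurability in the seed and in the parameters of any continuous finite-dimensional family of objectives.

## 3 Continuous-Time Optimization with Limited Input

We use the hypotheses of the HomM analysis, together with a bound on the initial gap. Fix $L\ge\mu>0$ and $R>0$, and write $\kappa=L/\mu$.

**Assumption 1.** *The map $\nabla f$ is $L$-Lipschitz, and $f(0)-f^*\le\mu R^2/2$.*

**Assumption 2.** *The function $f$ is $\mu$-strongly convex.*

**Assumption 3.** *The minimizer is unique, and $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere.*

Assumptions 1 and 2 give $\|\theta^*\|\le R$. For $1\le p\le\infty$, define the dimensionless *effort*

$$J_p=\frac{T^r}{R}\left(\frac1T\int_0^T\|u\|^p\,dt\right)^{1/p},$$

with the essential supremum when $p=\infty$. It is nondecreasing in $p$. The cases $p=1,2,\infty$ measure fuel, energy and peak input. The *minimax effort* is

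$$\mathcal J_{r,p}(\kappa)=\sup_n\ \inf_{\text{settling optimizers}}\ \sup_f\ \mathbb E J_p .$$

We write $\mathcal J^{\rm sc}$ under Assumptions 1 and 2, and $\mathcal J^{\rm PL}$ under Assumptions 1 and 3. Rescaling time, space and $f$ shows that these quantities depend on $(L,\mu,R,T)$ only through $\kappa$. An optimizer with peak effort $J_\infty$ settles under the constraint $\|u\|\le U$ in time $(J_\infty R/U)^{1/r}$.

**Why inertia matters.** Along unit-speed gradient flow, the PL inequality makes $\sqrt{f-f^*}$ decrease at rate at least $\sqrt{\mu/2}$. The path therefore has length at most $R$. The objective $\frac\mu2\|\theta-\theta^*\|^2$ with $\|\theta^*\|=R$ requires that length. So for $r=1$ the minimax effort is $1$, normalized gradient flow attains it, and momentum cannot help. From now on $r\ge2$.

## 4 Minimax Effort for Finite-Time Convergence

**Theorem 1.** *For all $r\ge2$, $p\in[1,\infty]$ and $\kappa\ge1$,*

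$$c_r\,\kappa^{r/2-3/4}\le\mathcal J^{\rm sc}_{r,p}(\kappa)\le C_r\,\kappa^{r/2-3/4}\log^{C_r}(e+\kappa).$$

*The upper bound is attained by a deterministic optimizer that uses only gradients. The lower bound holds in a dimension polynomial in $\kappa$.*

The proof is in Appendices A.1–A.3. Under $\|u\|\le U$, the optimal settling time is thus

$$\kappa^{\frac12-\frac3{4r}}\,(R/U)^{1/r},$$

up to logarithms. The exponent is $1/8$ for bounded force and $1/4$ for bounded jerk. It tends to Nesterov's exponent $1/2$ as $r\to\infty$.

Without convexity, the cost is polynomially larger.

**Theorem 2.** *For all $r\ge2$, $p\in[1,\infty]$ and $\kappa\ge1$,*

$$c_r\,\kappa^{r-1}\le\mathcal J^{\rm PL}_{r,p}(\kappa)\le C_r\,\kappa^{r-1}.$$

The proof is in Appendix A.4. Here the upper bound is attained by normalized gradient steps that stop after each move. The arguments for Theorem 1 also determine the optimal convex rate (Appendix A.3).

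**Corollary 1.** *Let $A=UT^r/R\ge1$. Consider convex objectives, in arbitrary dimension, with $L$-Lipschitz gradient and $\|\theta^*\|\le R$. The smallest error $f(\theta(T))-f^*$ that an optimizer with $\|u\|\le U$ can guarantee is $LR^2A^{-4/(2r-3)}$, up to a factor $C_r\log^{C_r}(e+A)$.*

In particular, the optimal rate under bounded force is $T^{-8}$, up to logarithms.

## 5 Sampling under a Peak Input Bound

The upper bound in Theorem 1 comes from restarting the following optimizer.

**Proposition 1.** *For every $M\ge1$ there is a deterministic optimizer on $[0,1]$ that ends at rest and samples at most $CM\log^C(e+M)$ gradients. For every convex $f$ with $L$-Lipschitz gradient and $\|\theta^*\|\le R$, it satisfies*

$$f(\theta(1))-f^*\le\frac{LR^2}{4M^2},\qquad \sup_t\|u(t)\|\le C_rRM^{r-3/2}\log^{C_r}(e+M).$$

Interpolating Nesterov's method (Nesterov, 1983) does not directly give this bound. In a run of $M$ steps we can afford second differences of size $RM^{-3/2}$, but a single gradient may demand a turn of size $R/M$. The plant then overshoots the point where it should have taken the next sample.

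**Delayed corrections.** A projective change of variables identifies the weight of an iterate in the accelerated potential with a time stamp. The optimizer can then leave weight behind at old iterates and collect it later, most recent weight first, while it keeps moving.

**Nested time scales.** Each routine calls faster routines. When a correction is too large for its own time scale, a routine stops early and passes the correction to its caller. It also certifies a large decrease of the potential, which limits the time lost to such events. Only $O(\log\log M)$ levels are needed, and each loses a constant factor.

The use of inner routines as approximate proximal steps follows Monteiro & Svaiter (2013). Partial transfers of weight are related to the momentum damping of Carmon et al. (2022). Those methods may query any point at any time, which the plant (1) cannot do.

## 6 Scaling and Momentum in Optimizers

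Put $g=\nabla f(\theta)/L$ and consider

$$\dot\theta=\omega\,(v-g),\qquad \dot v=-\omega\,(g+v/\sqrt\kappa),\qquad \omega=\frac{36\sqrt\kappa}{T-t},\tag{2}$$

with $\theta(0)=0$ and $v(0)=g(0)$. This is HomM's mixture with equal weights on gradient and momentum. Its element-wise gains $\|(g_i,v_i)\|^\alpha$ are replaced by one prescribed-time gain (Song et al., 2017). Equivalently, $\omega=\rho^{-1/2}$ with $\dot\rho=-\rho^{1/2}/(18\sqrt\kappa)$. The system is therefore homogeneous of degree $\alpha=-1/2$ in $(g,v,\rho)$.

**Theorem 3.** *Under Assumptions 1 and 2, the flow (2) starts at rest, is at rest at $\theta^*$ at time $T$ (with $r=2$), and satisfies*

$$\int_0^T\|\ddot\theta\|^2dt\le C\sqrt\kappa\,R^2/T^3.$$

*Hence $\mathcal J^{\rm sc}_{2,p}(\kappa)=\Theta(\kappa^{1/4})$ for $1\le p\le2$.*

A *time rescaling* of a convergent curve $\vartheta(\sigma)$ is a trajectory of (1) of the form $\vartheta(\sigma(t))$, where $\sigma$ is a continuous nondecreasing map of $[0,T]$ onto $[0,\infty]$. The map $\sigma$ may be chosen with full knowledge of $f$. This covers normalized, fixed-time and prescribed-time scalar gains.

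**Theorem 4.** *Let $\kappa\ge3$. Each statement below holds for some $f$ satisfying Assumptions 1 and 2.*

*(a) Every time rescaling of $\vartheta'=-\nabla f(\vartheta)$ has $J_1\ge c_r\kappa^{r-3/2}$.*

*(b) For $r=2$, every time rescaling of $\vartheta''+2\sqrt\mu\,\vartheta'+\nabla f(\vartheta)=0$, started at rest, has $J_1\ge c\sqrt\kappa$.*

The proofs are in Appendices A.5 and A.6. Table 1 collects the results for a double integrator.

Table 1: Worst-case costs for $r=2$. The symbol $\tilde\Theta$ hides logarithms.

| Objectives | Optimizer | Energy, in units of $R^2/T^3$ | Settling time, in units of $\sqrt{R/U}$ |
|---|---|---|---|
| Strongly convex | Best possible | $\Theta(\kappa^{1/2})$, attained by (2) | $\tilde\Theta(\kappa^{1/8})$ |
| Strongly convex | Rescaled gradient flow | $\Omega(\kappa)$ | $\Omega(\kappa^{1/4})$ |
| Strongly convex | Rescaled standard heavy ball | $\Omega(\kappa)$ | $\Omega(\kappa^{1/4})$ |
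| PL | Best possible | $\Theta(\kappa^2)$ | $\Theta(\kappa^{1/2})$ |

**Energy as an iteration count.** The familiar gap between $\kappa$ and $\sqrt\kappa$ iterations reappears as a gap in input energy, with no discretization. Homogeneous scaling provides exact arrival, and the gradient–momentum mixture provides the optimal dependence on $\kappa$.

## 7 Conclusion

Once the input is counted, finite-time optimizers have matching upper and lower complexity exponents. Momentum improves the exponent for strongly convex objectives when the plant has inertia. It does not do so under the PL inequality alone, or when velocity is controlled directly.

Our results assume exact gradients. We have not determined whether the logarithmic factor in Theorem 1 is needed when $p>2$ or $r>2$, and the constants in Proposition 1 are large. The effort of HomM with its original element-wise gain also remains open.

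## A Appendix

### A.1 Proof of the lower bound in Theorem 1

We use two elementary facts. Trajectories of (1) satisfy

$$\theta(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\,u(s)\,ds.\tag{3}$$

By convexity, positive numbers $h_1,\dots,h_N$ with sum at most $1$ satisfy

$$\sum_k h_k^{1-r}\ge N^r.\tag{4}$$

For an orthonormal frame $e_1,\dots,e_N$, write $\xi_i(x)=\langle e_i,x\rangle$. A *chain* assigns objectives $f_1,\dots,f_N$ to each frame, with two properties:

- $f_k$ depends only on $e_1,\dots,e_k$.
- If $\xi_k(x)\le\frac14$ and $|\xi_i(x)|\le\frac18$ for all $i>k$, then $f_j=f_k$ near $x$ for all $j>k$.

**Lemma 1.** *Let $T=1$ and $n\ge N+256N^{2r+4}$. Suppose that an optimizer, run on any member $f_k$ of a chain, almost surely ends with $\xi_k>\frac14$. Then $\mathbb E\int_0^1\|u\|\ge N^r/16$ for some frame and some member.*

*Proof.* Draw the frame uniformly at random. Let $u^k,\theta^k$ be the input and trajectory on $f_k$, with one seed for all $k$. We may assume $\mathbb E\int\|u^k\|\le N^r$ for each $k$, since otherwise we are done.

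Condition on the seed and on $e_1,\dots,e_k$. This fixes $u^k$, and leaves each $e_i$ with $i>k$ uniform on the unit sphere of a subspace of dimension $n-k$. Hence

$$\Xi=\sum_{1\le k<i\le N}\int_0^1|\langle e_i,u^k\rangle|\,dt\quad\text{satisfies}\quad\mathbb E\,\Xi\le\frac{N^{r+2}}{\sqrt{n-N}}\le\frac1{16}.$$

So $\Xi\le\frac18$ with probability at least $\frac12$. We work on this event. By (3), $|\xi_i(\theta^k(t))|\le\frac18$ for all $i>k$ and all $t$.

Let $t_0=0$, and let $t_k$ be the first time at which $\xi_k(\theta^k)=\frac14$. The chain property and causality give $\theta^j=\theta^k$ on $[0,t_k]$ for $j>k$. In particular, for $k\ge2$ we have $u^k=u^{k-1}$ almost everywhere on $[0,t_{k-1}]$. Thus $t_k>t_{k-1}$, and (3) gives

$$\frac14\le\frac18+(t_k-t_{k-1})^{r-1}\int_{t_{k-1}}^{t_k}\|u^N\|\,dt\qquad(1\le k\le N).$$

By (4), $\int_0^1\|u^N\|\ge N^r/8$ on the event. Taking expectations finishes the proof. □

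We apply the lemma to the staircase of Nemirovski (1994), smoothed locally as in Guzmán & Nemirovski (2015). Its radius $N^{3/2}$ also underlies the ball-oracle lower bound of Carmon et al. (2020a). For $N\ge2$, put

$$H_k(x)=\max\Big\{-2N,\ \max_{i\le k}\big(-i-\xi_i(x)\big)\Big\},\qquad f_k(x)=\min_y\big\{H_k(y)+4\|y-x\|^2\big\}+\frac{\|x\|^2}{8N^2}.$$

The function $H_k$ is convex and $1$-Lipschitz. Its Moreau envelope, the first term of $f_k$, is therefore convex with $8$-Lipschitz gradient. The envelope lies between $H_k-\frac1{16}$ and $H_k$, and the minimizing $y$ is within $\frac18$ of $x$. Since $f_k(0)\le0$ and $f_k\ge-2N$, Assumptions 1 and 2 hold with

$$\mu=\frac1{4N^2},\qquad L=8+\mu,\qquad R=4N^{3/2}.$$

Suppose $\xi_k(x)\le\frac14$ and $|\xi_i(x)|\le\frac18$ for $i>k$. Within distance $\frac14$ of $x$, the $k$th affine piece is at least $-k-\frac12$, and every later piece is at most $-k-\frac58$. So $f_j=f_k$ within distance $\frac18$ of $x$ for $j>k$, and we have a chain.

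Evaluating at $2N\sum_{i\le k}e_i$ gives $f_k^*\le-3N/2$. If $\xi_k(x)\le\frac14$, then $f_k(x)\ge-N-\frac5{16}\ge-5N/4$. By Lemma 1,

$$\text{guaranteeing error below }N/4\text{ on this family requires }\ \sup_f\mathbb EJ_1\ge N^{r-3/2}/64.\tag{5}$$

For $\kappa\ge129$, take the largest $N$ with $32N^2+1\le\kappa$. For smaller $\kappa$, take $f=\frac\mu2\|\theta-\theta^*\|^2$ with $\|\theta^*\|=R$, for which (3) gives $J_1\ge1$. Since $J_p\ge J_1$, the lower bound follows. □

### A.2 Proof of Proposition 1

Divide $f$ by $L$, so that $L=1$. We first construct a curve $X(s)$, $s\in[1,2]$, with $\|X''\|\le U$, where $U>0$ is chosen at the end. The curve may sample $\nabla f(X(s)/s)$ as it goes.

A *record* is a pair $P=(s_P,X_P)$ with $s_P>0$, or the pair $(0,0)$. We call $s_P$ its *stamp*. Define

$$F(s,X)=s\big(f(X/s)-f^*\big),\qquad F(0,0)=0.$$

Records form a convex cone. On this cone the perspective function $F$ is convex and nonnegative.

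**Routines.** An *$(N,b)$-routine* receives a window $[a,a+W]\subset[1,2]$, a vector $w$, and a record $P$ whose *lag* $D=a-s_P$ is at least $W$. Put

$$\ell(s)=X_P+(s-s_P)w,\qquad \Gamma=\frac{U^2W^4}{bN^3}.$$

Using finitely many samples, the routine causally generates a smooth curve on the window. The curve equals $\ell$ near both ends and satisfies $\|X''\|\le U$. The routine returns a record $Y$, a vector $d$ and a number $G\ge0$ such that:

- **(R1)** $F(Y)\le F(P)+\langle d,w-\theta^*\rangle-N^2\|d\|^2/D^2-G$.
- **(R2)** $s_P\le s_Y\le a+W$, and $s_Y\ge a$ whenever $G<\Gamma$.
- **(R3)** $\|X_Y-\ell(s_Y)\|\le9N\sqrt{G+\Gamma}$.

**Lemma 2.** *A $(\frac12,b)$-routine exists for every $b>0$.*

*Proof.* Follow $\ell$, and sample $g=\nabla f(x)$ at $x=\ell(a)/a$. Return $Y=(a,\ell(a)-g)$, $d=Dg$ and $G=\|g\|^2/4$.

Apply the gradient inequality at $x$ to the point $X_P/s_P$ with weight $s_P$ (omitted if $s_P=0$), and to $\theta^*$ with weight $D$. The sum is

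$$F(a,\ell(a))\le F(P)+D\langle g,w-\theta^*\rangle.$$

Smoothness and $a\ge1$ give $F(Y)\le F(a,\ell(a))-\|g\|^2/2$. This proves (R1). Property (R2) holds because $s_Y=a$, and (R3) holds because $\|g\|=2\sqrt G$. □

Set $K=200$ and $\nu_0=81K^2$.

**Lemma 3.** *There is an absolute constant $b_0$ with the following property. Suppose an $(N,b)$-routine exists, with $N\ge\frac12$ and $b\ge b_0$. Then a $(\nu N,K^4b)$-routine exists whenever $\nu_0\le\nu\le\max\{\nu_0,N^{1/8}\}$.*

*Proof.* Given the inputs of the new routine, put

$$\bar N=\nu N,\qquad\bar\Gamma=\frac{U^2W^4}{K^4b\bar N^3},\qquad\tau=\frac W{K\nu},\qquad\eta=\frac{4\bar N^2}{D^2}.$$

The routine maintains a record-valued step function $Q$ on $[0,1]$, a vector $d$ and a number $H$. Initially $Q\equiv P$, $d=0$ and $H=0$. At all times we write

$$\bar Q(m)=\frac1m\int_0^mQ(q)\,dq,\qquad G=H+\bar N^2\|d\|^2/D^2.$$

Round $k$ starts at time $a_k$, with $a_1=a$, and has four steps.

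1. Let $m_k$ be the least $m\in(0,1]$ with $\sqrt m\,(a_k-s_{\bar Q(m)})=D/(4\nu)$. If there is none, let $m_k=1$. Set
$$P_k=\bar Q(m_k),\quad\lambda_k=a_k-s_{P_k},\quad\tau_k=\tau m_k^{-1/3},\quad w_k=w-\eta d,\quad a_{k+1}=a_k+3\tau_k.$$
2. On the middle third of $[a_k,a_{k+1}]$, call the given routine with $P_k$ and $w_k$. Its lag is $D_k=\lambda_k+\tau_k$. Denote its line, threshold and outputs by $\ell_k$, $\Gamma_k$ and $(Y_k,d_k,G_k)$. On the first third, follow $\ell+\chi((s-a_k)/\tau_k)(\ell_k-\ell)$. On the last third, return from $\ell_k$ to $\ell$ in the same way.
3. Set $Q=Y_k$ on $[0,m_k]$. Add $m_kd_k$ to $d$, and add $m_kG_k$ to $H$. Call the round *good* if $G_k<\Gamma_k$, and *bad* otherwise.
4. Stop if $G\ge\bar\Gamma$, or if the round is good and $m_k=1$. On stopping, follow $\ell$ to the end of the window and return $Y=\bar Q(1)$, $d$ and $G$.

*Basic bounds.* By (R2) and induction, all stamps of $Q$ lie in $[s_P,a_k]$ when round $k$ starts. So $D_k\ge\tau_k$, as the call requires. The function of $m$ in step 1 is continuous and tends to $0$ as $m\to0$. Hence

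$$\sqrt{m_k}\,\lambda_k\le\frac D{4\nu},\quad\text{with equality if }m_k<1.\tag{6}$$

While $a_k\le a+W$, we have $\lambda_k\le2D$. This gives $m_k\ge(8\nu)^{-2}$ and $\tau\le\tau_k\le4W/K$. Also,

$$m_k\Gamma_k=\frac{U^2\tau^3\tau_k}{bN^3}=\frac{K\bar\Gamma\tau_k}W.\tag{7}$$

Every round starts with $G<\bar\Gamma$, so

$$\|w_k-w\|\le4\bar N\sqrt{\bar\Gamma}/D.\tag{8}$$

*The rounds fit in the window.* Suppose that some rounds have been completed inside the window without stopping. Let $S_{\rm g}$ and $S_{\rm b}$ be the sums of $\tau_k$ over the good and the bad ones. Since $H<\bar\Gamma$, equation (7) gives $S_{\rm b}\le W/K$.

Consider the weighted mean stamp

$$\Sigma=\int_0^1s_{Q(q)}\,\tfrac16q^{-5/6}\,dq .$$

Its net increase is at most $2D$. A good round raises every stamp on $[0,m_k]$ to at least $a_k$. The weight is decreasing in $q$, so this increases $\Sigma$ by at least $\frac16m_k^{1/6}\lambda_k$. A bad round replaces stamps that are at most $a_k$ by a stamp that is at least $a_k-\lambda_k$. It decreases $\Sigma$ by at most $m_k^{1/6}\lambda_k$.

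By (6), $m_k^{1/6}\lambda_k\le KD\tau_k/(4W)$. Equality holds in these good rounds, because they did not stop and so have $m_k<1$. Therefore

$$\frac{KD}{4W}\Big(\frac{S_{\rm g}}6-S_{\rm b}\Big)\le2D,\qquad\text{so}\qquad S_{\rm g}\le\frac{54W}K.$$

The completed rounds have used time at most $165W/K$, and the next one uses at most $12W/K$. As $K=200$, it also fits. Each round lasts at least $\tau$, so the routine stops after at most $K\nu$ rounds.

*Proof of (R2).* All stamps stay in $[s_P,a+W]$. If the routine stops with $G<\bar\Gamma$, its last round is good and has $m_k=1$. Then $Y=Y_k$, and so $s_Y\ge a$.

*Proof of (R1).* By (6), $\sqrt{m_k}D_k\le D/(4\nu)+\tau\le D/(2\nu)$. Hence $m_kN^2/D_k^2\ge\eta m_k^2$. Let $d$ denote the vector before round $k$. By Jensen's inequality and (R1) for the call, the round increases $\int_0^1F(Q)\,dq$ by at most

$$\begin{aligned}m_k\big(F(Y_k)-F(P_k)\big)&\le\langle m_kd_k,w-\eta d-\theta^*\rangle-\eta\|m_kd_k\|^2-m_kG_k\\&\le\langle m_kd_k,w-\theta^*\rangle-\frac\eta2\big(\|d+m_kd_k\|^2-\|d\|^2\big)-m_kG_k.\end{aligned}$$

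Sum over the rounds and apply Jensen's inequality again. For the final values, this gives

$$F(Y)\le F(P)+\langle d,w-\theta^*\rangle-\tfrac\eta2\|d\|^2-H.$$

Since $\eta/2=2\bar N^2/D^2$, this is (R1).

*Proof of (R3).* The deviation $\delta(Z)=X_Z-\ell(s_Z)$ is an affine function of the record $Z$. Let $\Delta=\int_0^1\|\delta(Q(q))\|\,dq$, which is initially zero. We have

$$\delta(Y_k)=\delta(P_k)+(s_{Y_k}-s_{P_k})(w_k-w)+\big(X_{Y_k}-\ell_k(s_{Y_k})\big).$$

Before the round, $m_k\|\delta(P_k)\|\le\int_0^{m_k}\|\delta(Q)\|\,dq$. So round $k$ increases $\Delta$ by at most

$$m_k(s_{Y_k}-s_{P_k})\|w_k-w\|+9Nm_k\sqrt{G_k+\Gamma_k}.$$

The nonnegative numbers $m_k(s_{Y_k}-s_{P_k})$ are the increments of $s_{\bar Q(1)}$, so their sum is at most $2D$. By (8), the first terms sum to at most $8\bar N\sqrt{\bar\Gamma}$. By Cauchy–Schwarz and (7), the second terms sum to at most

$$9N\sqrt{K\nu}\,\sqrt{H+K\bar\Gamma}\le\bar N\sqrt{G+\bar\Gamma},$$

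where we used $\nu\ge81K^2$. Thus, after every round,

$$\Delta\le9\bar N\sqrt{G+\bar\Gamma}.\tag{9}$$

Since $\|\delta(Y)\|\le\Delta$, property (R3) follows.

*The bound on $X''$.* Only the outer thirds of each round need checking. At the start of round $k$ we have $\|\delta(P_k)\|\le\Delta/m_k\le64\nu^2\Delta$ and $G<\bar\Gamma$. By (8) and (9), throughout the round,

$$\|\ell_k-\ell\|+\tau\|\ell_k'-\ell'\|\le C\nu^2\bar N\sqrt{\bar\Gamma}=\frac{C\nu^4U\tau^2}{\sqrt{b\bar N}}.$$

As $\tau_k\ge\tau$, the transitions satisfy $\|X''\|\le C\nu^4U/\sqrt{b\bar N}$. The restriction on $\nu$ gives $\nu^8\le\nu_0^8\bar N$. So $\|X''\|\le C\nu_0^4U/\sqrt b$, which is at most $U$ for a large enough absolute constant $b_0$. □

**The top level.** Start from Lemma 2 with $b=b_0$. Apply Lemma 3 repeatedly with the largest allowed $\nu$. At the first step where $N\ge M$ can be reached, use instead the smallest allowed $\nu$ that reaches it. The first step gives $N\ge\nu_0/2$, and each further step, except possibly the last, raises $N$ to at least $N^{9/8}$. After $j\ge1$ steps we therefore have an $(N,b)$-routine with

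$$M\le N\le\nu_0M,\qquad b=K^{4j}b_0,\qquad K^j\le C\log^C(e+M).$$

Run it on $[1,2]$ with $P=(0,0)$, $w=0$ and $U=R\sqrt{bN}$. Then $\ell\equiv0$, $D=W=1$ and $\Gamma=R^2/N^2$. By (R1),

$$F(Y)+G\le R\|d\|-N^2\|d\|^2\le\frac{R^2}{4N^2}.$$

So $G<\Gamma$, and (R2) gives $s_Y\ge1$. The point $y=X_Y/s_Y$ satisfies $f(y)-f^*\le R^2/(4M^2)$. By (R3), $\|y\|\le13R$.

The windows of the calls to Lemma 2 are disjoint and have length at least $h=1/(2K^jN)$. Each call samples at the left end of its window, and the first is preceded by a transition of length at least $h$. The samples are thus at least $h$ from one another and from both ends of $[1,2]$. In particular, there are at most $2K^jN$ of them.

**Return to physical time.** For $t\in[0,\frac12]$, put $s=1/(1-t)$ and $x(t)=X(s)/s$. Then $\dot x=sX'-X$ and $\ddot x=s^3X''$. So $\|\ddot x\|\le8U$, and $x$ vanishes near both ends.

Let $t_0<t_1<\cdots$ list $0$, the sample times and $\frac12$. Their gaps $h_i=t_{i+1}-t_i$ are at least $h/4$. Let $l_i(t)=x(t_i)+(t-t_i)\dot x(t_i)$, and define

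$$\theta(t)=l_i(t)+\chi\Big(\frac{t-t_i}{h_i}\Big)\big(l_{i+1}(t)-l_i(t)\big),\qquad t\in[t_i,t_{i+1}].$$

This curve is smooth and passes through every sample point at its sample time. It is causal, because the samples up to $t_i$ determine $t_{i+1}$ and $l_{i+1}$. On $[t_i,t_{i+1}]$, the affine function $l_{i+1}-l_i$ has norm at most $8Uh_i^2$ and slope at most $8Uh_i$. Since $r\ge2$,

$$\|\theta^{(r)}\|\le C_rUh^{2-r}\le C_rRK^{rj}N^{r-3/2}.$$

On $[\frac12,1]$, set $\theta(t)=\chi(2t-1)y$, which needs input at most $C_rR$. This proves Proposition 1. □

### A.3 Proofs of the upper bound in Theorem 1 and of Corollary 1

*Restarting.* Suppose that, for every $R$, a rest-to-rest optimizer on $[0,1]$ with $\|u\|\le BR$ reduces a gap of at most $\mu R^2/2$ to at most $\mu R^2/8$. For $i=0,1,\dots$, run it from the current point with radius $2^{-i}R$, rescaled to last

$$T_i=(1-2^{-1/r})\,2^{-i/r}\,T.$$

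These durations sum to $T$, and in every stage $\|u\|\le B2^{-i}R/T_i^r=C_rBR/T^r$. The state of (1) is therefore continuous up to $T$. At the ends of the stages the plant is at rest, and the gaps tend to zero. So the plant settles, with $J_\infty\le C_rB$.

Under Assumption 2, a gap of at most $\mu R^2/2$ places $\theta^*$ within distance $R$. Proposition 1 with $M=\sqrt{2\kappa}$ then supplies the required stage, and Theorem 1 follows. □

*Corollary 1.* For the upper bound, rescale Proposition 1 to $[0,T]$ and take the largest $M$ with $C_rM^{r-3/2}\log^{C_r}(e+M)\le A$. If there is no such $M\ge1$, then $A$ is bounded in terms of $r$, and staying at the origin gives error at most $LR^2/2$.

For the lower bound, take the least integer $N\ge2$ with $N^{r-3/2}>64A$. The constraint $\|u\|\le U$ gives $J_1\le A$. By (5), no error below $N/4\ge LR^2/(576N^2)$ can be guaranteed on that family. Rescaling gives the claim for all $L$, $R$ and $T$. □

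### A.4 Proof of Theorem 2

*Upper bound.* Divide $[0,1]$ into $\lceil4\kappa\rceil$ equal slots. At the start of each slot, measure $g=\nabla f(\theta)$. If $\|g\|\ge\mu R/2$, move a distance $R/(2\kappa)$ in the direction $-g$, using the smooth step. Otherwise stay.

Each move decreases $f$ by at least $\mu R^2/(8\kappa)$. If the optimizer ever stays, the PL inequality bounds the gap by $\mu R^2/8$. In either case the final gap is at most $\mu R^2/8$. The input is at most $C_r\kappa^{r-1}R$, and restarting as in Appendix A.3 gives the bound.

*Lower bound.* We use a gated chain in the style of Carmon et al. (2020b). Yue et al. (2023) used chains to prove the discrete-time PL lower bound.

Fix smooth, nonnegative, nondecreasing functions $\Psi,\Phi$ with compactly supported derivatives. Require $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Require $\Phi'\le2$ everywhere and $\Phi'=2$ on $[-1,3]$. With $\xi_0=1$, define

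$$f_k(x)=\tfrac12\|x\|^2-\sum_{i=1}^k\Psi(\xi_{i-1})\Phi(\xi_i),\qquad x^*=2\sum_{i\le k}e_i.$$

These functions form a chain, because $\Psi$ vanishes below $\frac12$. The Hessian of the sum is tridiagonal in the frame, with bounded entries. So $\nabla f_k$ is $L$-Lipschitz for an absolute constant $L$. Moreover, $\nabla f_k=x-\sum_{i\le k}\gamma_ie_i$, where

$$\gamma_i=\Psi(\xi_{i-1})\Phi'(\xi_i)+\mathbf 1_{i<k}\Psi'(\xi_i)\Phi(\xi_{i+1})\in[0,C].$$

If $\xi_i\ge1$ for all $i\le k$, then $\gamma_i=\Phi'(\xi_i)$ and $|\xi_i-\gamma_i|\ge|\xi_i-2|$. Hence $\|x-x^*\|\le\|\nabla f_k\|$.

Otherwise, the first $i$ with $\xi_i<1$ has $\xi_i-\gamma_i\le\xi_i-\Phi'(\xi_i)\le-1$. Hence $\|\nabla f_k\|\ge1$, while $\|x-x^*\|\le\|\nabla f_k\|+C\sqrt N$.

In both cases $\|x-x^*\|\le C\sqrt N\|\nabla f_k\|$. Since $f_k$ is coercive, $x^*$ is its unique minimizer, and

$$f_k(x)-f_k^*\le\tfrac L2\|x-x^*\|^2\le CN\|\nabla f_k(x)\|^2,\qquad f_k(0)-f_k^*\le2LN.$$

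So Assumptions 1 and 3 hold with $\mu=c/N$ and $R=CN$. As $\xi_k(x^*)=2$, Lemma 1 gives effort at least $cN^{r-1}$. For large $\kappa$, take $N$ proportional to $\kappa$. Bounded $\kappa$ is handled as in Appendix A.1. □

### A.5 Proof of Theorem 3

Normalize $L=1$. Put $\varepsilon=\kappa^{-1/2}$ and $\tilde f=f(\theta)-f^*$. Let primes denote derivatives in $\sigma=\int_0^t\omega$, and put $y=\theta'=v-g$. Then

$$v'=-g-\varepsilon v,\qquad\omega=\omega_0e^{\varepsilon\sigma/36},\qquad\omega_0=\frac{36}{\varepsilon T}.$$

In the time $\sigma$ the system is globally Lipschitz. Its solution is unique, so the flow is causal. It is a Hessian-damped flow (Alvarez et al., 2002; Shi et al., 2022). We combine HomM's Lyapunov function $V_1$ with two energies of the kind used for such flows:

$$V_1=\tilde f+\tfrac12\|v\|^2,\quad V_2=(1+\varepsilon)\tilde f+\tfrac12\|v+\varepsilon(\theta-\theta^*)\|^2,\quad V_3=(1+\varepsilon)\tilde f+\tfrac12\|y\|^2.$$

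The function $g(\sigma)$ is locally Lipschitz. Cocoercivity of $\nabla f$ gives $\langle g',y\rangle\ge\|g'\|^2$ almost everywhere. Direct differentiation yields

$$\begin{aligned}V_1'&=-\|g\|^2-\varepsilon\|v\|^2,\\V_2'&=-(1+\varepsilon)\big(\|g\|^2+\varepsilon\langle g,\theta-\theta^*\rangle\big)\le-\varepsilon\tilde f,\\V_3'&=-\varepsilon\|y\|^2-\langle g',y\rangle\le-\|g'\|^2.\end{aligned}$$

Let $V=V_1+V_2+V_3$. Both $\|g\|^2$ and $\varepsilon^2\|\theta-\theta^*\|^2$ are at most $2\tilde f$, so $V\le9(\tilde f+\|v\|^2)$. Using also $y'=-g-\varepsilon v-g'$, we obtain

$$V\le V(0)e^{-\varepsilon\sigma/9},\qquad V(0)\le14\varepsilon^2R^2,\qquad\|y\|^2\le2V,\qquad\|y'\|^2\le-3V'.$$

Hence $\theta\to\theta^*$ and $\dot\theta=\omega y\to0$ as $t\to T$. Also $\dot\theta(0)=0$. Since $\ddot\theta=\omega^2(y'+\varepsilon y/36)$,

$$\int_0^T\|\ddot\theta\|^2dt\le C\omega_0^3\int_0^\infty e^{\varepsilon\sigma/12}\big(-V'+\varepsilon^2V\big)\,d\sigma\le C\omega_0^3V(0)\le\frac{CR^2}{\varepsilon T^3}.$$

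The middle inequality uses integration by parts and $\int_0^\infty e^{\varepsilon\sigma/12}V\,d\sigma\le36V(0)/\varepsilon$. The matching lower bound is in Theorem 1. □

### A.6 Proof of Theorem 4

Take $T=1$.

*(a)* Let $N=\lfloor\kappa\rfloor-1\ge2$. Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\max\{-1,\min\{x,1\}\}+x/N$. Let $y:\mathbb R\to(0,\infty)$ solve $y'=-\phi'(y)$ with $y(0)=1$. For $\sigma\le0$,

$$y(\sigma)+N=(N+1)e^{-\sigma/N}.$$

Put $\theta_i^*=-y(-2i)$, $x=\theta-\theta^*$ and $f=\sum_{i=1}^N\phi(x_i)$. Since $y(-2i)\le12N$, Assumptions 1 and 2 hold with $\mu=1/N$, $L=\kappa/N$ and $R=13N^{3/2}$. The gradient flow is $x_i(\sigma)=y(\sigma-2i)$.

For $i<N$, consider the affine function

$$\psi_i=x_i+N-e^{-2/N}(x_{i+1}+N),$$

whose linear part has norm at most $\sqrt2$. Along the flow it vanishes for $\sigma\le2i$. At $\sigma=2i+2$ it is at least

$$N-\frac{N+1}{1+2/N}=\frac N{N+2}\ge\frac12.$$

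Let $t_i$ be the first time at which $\sigma(t)=2i$. Since $\psi_i$ vanishes on $[0,t_i]$, so does its $r$th time derivative. Then (3) gives

$$\frac12\le\sqrt2\,(t_{i+1}-t_i)^{r-1}\int_{t_i}^{t_{i+1}}\|u\|\,dt.$$

By (4), $J_1\ge c(N-1)^r/N^{3/2}\ge c_r\kappa^{r-3/2}$.

*(b)* Take $f=\frac L2(\theta-\theta^*)^2$ on $\mathbb R$, with $\theta^*=R/\sqrt\kappa$. The successive turning points of the heavy ball satisfy

$$\vartheta-\theta^*=(-1)^{j+1}\theta^*e^{-j\pi/\sqrt{\kappa-1}},\qquad j=0,1,\dots$$

Its first $N=\lfloor\sqrt{\kappa-1}\rfloor$ swings each have length at least $e^{-\pi}R/\sqrt\kappa$. Every time rescaling has zero velocity at the turning points. A swing of duration $h$ therefore contributes at least $e^{-\pi}R/(h\sqrt\kappa)$ to $\int|u|$. By (4), $J_1\ge e^{-\pi}N^2/\sqrt\kappa\ge c\sqrt\kappa$. □
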